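\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\I}{\mathbb{I}}

\title{\bf A Short Derivation of the Extremal Dependence of Gaussian Spatial-Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Environmental extremes tend to occur together at nearby sites, but not at distant ones. The SHOT model of Hazra, Huser and Bolin reproduces this behavior, and their main theoretical result quantifies it by writing the tail correlation coefficient as a weighted sum of Student's $t$ probabilities. We give a short, self-contained proof of this formula. Integrating out the largest latent random effect yields an exact expression for the rescaled joint tail, whose limit follows from one application of dominated convergence. The argument needs no regular variation theory, no version of Breiman's lemma and no truncation. It covers every tail index and every choice of basis functions, and it also gives the marginal tail and the tail correlation of the random scale process.
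\end{abstract}

\noindent{\bf Keywords:} Asymptotic dependence; Extremal-$t$ model; Gaussian scale mixture; Pareto distribution; Spatial extremes; Tail correlation.

\section{Introduction}
\label{sec:intro}

A severe storm may flood several neighboring catchments at once while leaving the rest of a country untouched. A model used to assess such risks over a large region should therefore let extremal dependence fade with distance, and it helps to know exactly how it does so. For continuous random variables $Y_1\sim F_1$ and $Y_2\sim F_2$, the usual summary is the tail correlation coefficient
\begin{equation}\label{eq:chi}
\chi=\lim_{u\to1}\frac{\Pr\{Y_1>F_1^{-1}(u),\,Y_2>F_2^{-1}(u)\}}{1-u}.
\end{equation}
The pair is called asymptotically dependent (AD) if $\chi>0$, and asymptotically independent (AI) if $\chi=0$.

The HOT model of \citet{HOT} multiplies a Gaussian process by a single random scale, which places all pairs of distinct sites in the same dependence class. \citet{HHB} introduced the spatial HOT (SHOT) model, whose scale is a combination of independent random effects with compactly supported weights; see \citet{Shi} for a related construction with stable random effects. \citet{HHB} state three propositions on the tails of their model. The first two concern the scale process. The third, which is the main one, gives $\chi$ in closed form for the mixture itself.

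Existing tools for proving such a formula fall into two groups. The first deals with a single heavy-tailed scale, through the lemma of \citet{Breiman} and its vector versions \citep{EOW,HoDombry}. With a Gaussian factor, these lead to the extremal-$t$ model \citep{NJL,Opitz}, but they do not apply directly when the scale changes from site to site. The second group deals with random linear maps of regularly varying vectors; see Proposition~A.1 of \citet{BDM} and the extensions of \citet{DFK}. These results do cover the SHOT model, and they provide the most direct route we know of in the literature. One shows that the vector of random effects is regularly varying with a limit measure carried by the axes, transfers this convergence of measures through a random matrix, and checks that the joint exceedance region is a continuity set. The work then lies in the proofs of the quoted limit theorems. One can instead condition on the Gaussian factor and adapt the convolution argument of \citet[\S VIII.8]{Feller}. This requires a truncation parameter, separate upper and lower estimates, and a further limit to remove the conditioning.

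Our proof replaces these asymptotic arguments with one identity that holds at every threshold. It has three steps. (i) We split the exceedance event according to which random effect is largest, and integrate that effect out. After rescaling, the integrand is an indicator function whose limit and dominating function can both be read off. (ii) We pass from a common threshold to marginal quantiles by monotonicity. (iii) We recognize each remaining Gaussian expectation as a Student's $t$ probability, directly from the definition of that distribution.

The simplification lies in step (i). The device of integrating out the largest summand, and the bound that comes with it, are borrowed from the rare-event simulation method of \citet{AK} for univariate sums; see also the asymptotic analysis of that method by \citet{HK}. We apply it to a minimum of randomly weighted sums, so that the random effects, the two sites and the Gaussian factor are handled at the same time. Step (ii) is standard. Step (iii) is the change of measure that gives the extremal functions of the extremal-$t$ process \citep{DEO}. All three steps are proved in full, and none of the results cited above is used. The propositions themselves are due to \citet{HHB}. Their proofs appear in a supplement that we have not been able to consult, so our comparison is with the routes just described.

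We recall the two models and state the results in \S\ref{sec:model}, and we discuss the scope of the argument in \S\ref{sec:discussion}. The proofs form the Supplementary Material, which is included at the end of this paper.

\section{Modeling}
\label{sec:model}

\subsection{HOT model: one random scale}

Let $Z(\cdot)$ be a Gaussian process on $\mathcal D\subset\mathbb R^2$ with mean zero, unit variance and correlation function $\rho(\cdot,\cdot)$. Fix $\beta\geq0$ and $\gamma>0$, and put
\[
g_0(r)=r,\qquad g_\beta(r)=\exp\{(r^\beta-1)/\beta\}\quad(\beta>0).
\]
The HOT process is $RZ(\cdot)$, where $R$ is independent of $Z(\cdot)$ and has distribution function
\begin{equation}\label{eq:F}
F_{\beta,\gamma}(r)=1-g_\beta(r)^{-\gamma},\qquad r\geq1.
\end{equation}
In particular, $F_{0,\gamma}$ is the Pareto distribution, and $g_\beta(R)\sim F_{0,\gamma}$ for every $\beta$.

\subsection{SHOT model: a spatially varying random scale}

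Take $K\geq1$ random effects $R_1^*,\ldots,R_K^*\sim F_{\beta,\gamma}$, independent of each other and of $Z(\cdot)$. Take also deterministic basis functions $B_k(\bm s)\geq0$ with $\sum_{k=1}^KB_k(\bm s)=1$ at every site under consideration. The SHOT process is
\begin{equation}\label{eq:shot}
X(\bm s)=R(\bm s)Z(\bm s),\qquad
R(\bm s)=g_\beta^{-1}\Bigl\{\sum_{k=1}^KB_k(\bm s)^{1/\gamma}g_\beta(R_k^*)\Bigr\}.
\end{equation}
For $\beta>0$ we read $g_\beta^{-1}(y)$ as $(1+\beta\log y)_+^{1/\beta}$, where $z_+=\max(z,0)$. The positive part keeps $R(\bm s)$ well defined when $\gamma<1$, and has no effect on its upper tail.

\citet{HHB} take $\rho$ to be a Mat\'ern correlation with a nugget, and $B_k(\cdot)=B_k(\cdot\,;\phi)$ to be normalized Wendland functions with range $\phi$. Neither choice matters below. For two sites $\bm s_1$ and $\bm s_2$, we write
\[
B_{ik}=B_k(\bm s_i),\qquad Z_i=Z(\bm s_i),\qquad \rho=\rho(\bm s_1,\bm s_2).
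\]

\subsection{Model properties}
\label{sec:properties}

The following three results are numbered as in \citet{HHB}. The first says that the scale has the same tail at every site.

\begin{prop}\label{prop:margin}
Let $\beta\geq0$. At every site $\bm s$,
\[
\Pr\{R(\bm s)>r\}\sim1-F_{\beta,\gamma}(r),\qquad r\to\infty.
\]
\end{prop}

The proof is in \S\ref{sec:S1}. We next turn to dependence, and write $\chi_R$ and $\chi_X$ for the coefficient \eqref{eq:chi} of the processes $R(\cdot)$ and $X(\cdot)$.

\begin{prop}\label{prop:R}
Let $\beta=0$. Then
\[
\chi_R(\bm s_1,\bm s_2)=\sum_{k=1}^K\min(B_{1k},B_{2k}).
\]
\end{prop}

The proof is in \S\ref{sec:S2}. Thus $\chi_R$ is the overlap of the two vectors of weights. The main result describes how the Gaussian factor modifies this overlap.

\begin{prop}\label{prop:X}
Let $\beta=0$ and $|\rho|<1$, and let $\overline T_{\gamma+1}$ be the survival function of Student's $t$ distribution with $\gamma+1$ degrees of freedom. Then
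\begin{equation}\label{eq:main}
\begin{split}
\chi_X(\bm s_1,\bm s_2)=\sum_{k:\,B_{1k}>0,\,B_{2k}>0}\Biggl[\,
&B_{1k}\,\overline T_{\gamma+1}\Biggl\{\sqrt{\gamma+1}\,\frac{(B_{1k}/B_{2k})^{1/\gamma}-\rho}{\sqrt{1-\rho^2}}\Biggr\}\\
{}+{}&B_{2k}\,\overline T_{\gamma+1}\Biggl\{\sqrt{\gamma+1}\,\frac{(B_{2k}/B_{1k})^{1/\gamma}-\rho}{\sqrt{1-\rho^2}}\Biggr\}\Biggr].
\end{split}
\end{equation}
\end{prop}

The proof is in \S\ref{sec:S3}. Two sites are therefore AD if they share a basis function. Otherwise the sum is empty and they are AI. The condition $|\rho|<1$ is needed for \eqref{eq:main} to be defined, and it holds at distinct sites under the Mat\'ern model. The proof also covers the endpoints, where $\chi_X=\chi_R$ if $\rho=1$ and $\chi_X=0$ if $\rho=-1$. Since $\chi$ is unchanged by rescaling the margins, the formula also holds when $Z(\cdot)$ is replaced by the Gaussian Markov random field approximation used for inference, with $\rho$ the correlation of that approximation.

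\section{Discussion}
\label{sec:discussion}

We have derived all three propositions from one identity, equation \eqref{eq:identity} below. It is usual to show separately that one large random effect suffices to produce an extreme, that two large effects are negligible, and that a lighter-tailed multiplier only changes a constant. Here these facts need no separate proofs. Once the largest effect has been singled out, the other effects and the Gaussian factor stay fixed as the threshold grows, and being the largest is the very property that supplies the dominating function. Vanishing weights and infinite means ($\gamma\leq1$) require no special treatment.

The argument uses the exact Pareto density and the finiteness of $K$, both of which are part of the SHOT model. It does not replace the general theory for arbitrary regularly varying vectors, and we have not studied the dependence structure when $\beta>0$. On the other hand, Lemma~\ref{lem:tail} holds for any number of sites, and normality enters only in the last step. Formula \eqref{eq:general} can therefore be used for spatial-scale mixtures of non-Gaussian processes, under a moment condition of order $\gamma$ only.

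\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Joint tails and proof of Proposition~\ref{prop:margin}}
\label{sec:S1}

\begin{lem}\label{lem:tail}
Let $\bm R^*=(R_1^*,\ldots,R_K^*)$ have independent $F_{0,\gamma}$ components. Let $\bm A=(A_{ik})$ be an $n\times K$ random matrix, independent of $\bm R^*$, with $A_{ik}\geq0$ and $\E(A_{ik}^\gamma)<\infty$. Then
\[
\lim_{x\to\infty}x^\gamma\Pr\Bigl(\min_i\sum_{k=1}^KA_{ik}R_k^*>x\Bigr)
=\sum_{k=1}^K\E\Bigl(\min_iA_{ik}^\gamma\Bigr).
\]
\end{lem}

\begin{proof}
The random function $h(\bm v)=\min_i\sum_kA_{ik}v_k$ is continuous, is nondecreasing in each coordinate, and satisfies $h(t\bm v)=th(\bm v)$ for $t>0$. Let $\mu({\rm d}t)=\gamma t^{-\gamma-1}{\rm d}t$ on $(0,\infty)$, so that
\begin{equation}\label{eq:mu}
\mu\{t:ta>1\}=a^\gamma,\qquad a\geq0.
\end{equation}
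Let $\bm e_k$ be the $k$th unit vector, and put $\bm V_k=\bm R^*-R_k^*\bm e_k$ and $M_k=\max(1,\|\bm V_k\|_\infty)$. Almost surely, exactly one index $k$ satisfies $R_k^*>M_k$. For $x>0$, the variable $R_k^*/x$ is independent of $(\bm A,\bm V_k)$, and its law is $x^{-\gamma}\mu$ restricted to $(1/x,\infty)$. Integrating it out, and using $M_k\geq1$, gives
\begin{equation}\label{eq:identity}
x^\gamma\Pr\{h(\bm R^*)>x\}
=\sum_{k=1}^K\E\int_0^\infty\I\bigl\{t>M_k/x,\ h(t\bm e_k+\bm V_k/x)>1\bigr\}\,\mu({\rm d}t).
\end{equation}

As $x\to\infty$, the indicator tends to $\I\{th(\bm e_k)>1\}$, except possibly on the $(\Pr\otimes\mu)$-null set where $th(\bm e_k)=1$. If $t>M_k/x$, then every coordinate of $t\bm e_k+\bm V_k/x$ is at most $t$. The indicator is therefore bounded by $\I\{th(\bm 1)>1\}$, where $\bm 1=(1,\ldots,1)$. By \eqref{eq:mu}, this bound has integral $\E\{h(\bm 1)^\gamma\}\leq K^\gamma\sum_k\E(A_{1k}^\gamma)<\infty$. Dominated convergence and \eqref{eq:mu} now give the limit $\sum_k\E\{h(\bm e_k)^\gamma\}$, and $h(\bm e_k)=\min_iA_{ik}$.
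\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
The variables $g_\beta(R_k^*)$ are independent with law $F_{0,\gamma}$. Apply Lemma~\ref{lem:tail} to them, with the single row $A_{1k}=B_k(\bm s)^{1/\gamma}$. As $r\to\infty$,
\[
\Pr\{R(\bm s)>r\}=\Pr\Bigl\{\sum_kA_{1k}\,g_\beta(R_k^*)>g_\beta(r)\Bigr\}
\sim g_\beta(r)^{-\gamma}\sum_kB_k(\bm s)=1-F_{\beta,\gamma}(r).\qedhere
\]
\end{proof}

\subsection{Marginal quantiles and proof of Proposition~\ref{prop:R}}
\label{sec:S2}

For $K=1$ and positive multipliers, the next formula is contained in Proposition~1 of \citet{EOW}.

\begin{lem}\label{lem:chi}
Let $\beta=0$, and let $(W_1,W_2)$ be independent of $\bm R^*$, with $\E\{(W_i)_+^\gamma\}=m\in(0,\infty)$ for $i=1,2$. Then the pair $Y_i=R(\bm s_i)W_i$, $i=1,2$, has tail correlation coefficient
\begin{equation}\label{eq:general}
\chi=\frac1m\sum_{k=1}^K\E\min\bigl\{B_{1k}(W_1)_+^\gamma,\,B_{2k}(W_2)_+^\gamma\bigr\}.
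\end{equation}
\end{lem}

\begin{proof}
Let $L$ be the sum in \eqref{eq:general}, and let $J(x)=\Pr(Y_1>x,Y_2>x)$. Apply Lemma~\ref{lem:tail} with $A_{ik}=B_{ik}^{1/\gamma}(W_i)_+$, first to each row and then to both rows. This gives
\[
x^\gamma\Pr(Y_i>x)\to m,\qquad x^\gamma J(x)\to L.
\]
The $u$-quantile $q_i$ of $Y_i$ thus tends to infinity as $u\to1$. Since $R(\bm s_i)$ has a density, $Y_i$ has no positive atom. Hence $\Pr(Y_i>q_i)=1-u$ for $u$ near one, and $(1-u)q_i^\gamma\to m$. Finally,
\[
J\{\max(q_1,q_2)\}\leq\Pr(Y_1>q_1,Y_2>q_2)\leq J\{\min(q_1,q_2)\},
\]
and both bounds, divided by $1-u$, tend to $L/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
Take $W_1=W_2=1$ in \eqref{eq:general}.
\end{proof}

\subsection{The Gaussian factor and proof of Proposition~\ref{prop:X}}
\label{sec:S3}

\begin{proof}[Proof of Proposition~\ref{prop:X}]
Take $W_i=Z_i$ in \eqref{eq:general}. The terms with $B_{1k}B_{2k}=0$ vanish. For any other $k$, put $c=(B_{1k}/B_{2k})^{1/\gamma}$. Since $|\rho|<1$, we have $Z_2\neq cZ_1$ almost surely, so the $k$th term contributes
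\begin{equation}\label{eq:split}
B_{1k}\,\E\Bigl\{\frac{(Z_1)_+^\gamma}{m}\,\I(Z_2>cZ_1)\Bigr\}
+B_{2k}\,\E\Bigl\{\frac{(Z_2)_+^\gamma}{m}\,\I(Z_1>Z_2/c)\Bigr\}.
\end{equation}

Write $Z_2=\rho Z_1+\sqrt{1-\rho^2}\,N$, with $N$ standard normal and independent of $Z_1$. The first expectation in \eqref{eq:split} is $Q(Z_2>cZ_1)$, where $Q$ is the probability measure with density $(Z_1)_+^\gamma/m$ with respect to $\Pr$. Under $Q$, the variable $N$ is still standard normal and independent of $Z_1$, while $Z_1$ has density proportional to $z^\gamma e^{-z^2/2}$ on $(0,\infty)$. In other words, $Z_1$ is the square root of a chi-squared variable with $\gamma+1$ degrees of freedom. By definition, $T=\sqrt{\gamma+1}\,N/Z_1$ then has Student's $t$ distribution with $\gamma+1$ degrees of freedom, and so
\[
Q(Z_2>cZ_1)=Q\Biggl(T>\sqrt{\gamma+1}\,\frac{c-\rho}{\sqrt{1-\rho^2}}\Biggr)
=\overline T_{\gamma+1}\Biggl(\sqrt{\gamma+1}\,\frac{c-\rho}{\sqrt{1-\rho^2}}\Biggr).
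\]
By symmetry, the second expectation in \eqref{eq:split} is the same expression with $1/c$ in place of $c$. Summing over $k$ gives \eqref{eq:main}.
\end{proof}

The endpoint values stated in \S\ref{sec:properties} also follow from \eqref{eq:general}. If $Z_2=Z_1$, its $k$th term contributes $\min(B_{1k},B_{2k})$, and if $Z_2=-Z_1$, every term is zero.

\end{document}
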